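# On sparsity and alertness without persistent excitation in adaptive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops a memory for sparsity-promoting adaptive control that stays accurate after excitation is lost. For fully actuated control-affine systems with a sparse parameter vector and a bounded approximation error, Ogri et al. proved ultimate boundedness under finite excitation of all $p$ parameter directions, followed by persistent excitation on a fixed subspace. We keep their controller, update law, and gain condition, and replace their memory with a bank of sliding-mode estimators whose $\ell_1$ term is switched off near sparse vectors. The persistent excitation assumption is removed. Finite excitation is needed only in approximately sparse directions, so the Gramian may be singular at all times. The design uses the length of the exciting interval, a bound on the sparsity, and either the excitation level or the error bound. It does not use the location of the interval. The resulting ultimate bound is explicit, contains no factor that depends on $p$, and, for suitable gains, is within a factor of 26 of a worst-case lower bound. It is restored after every parameter change that is followed, after a fixed delay, by an exciting interval. If the sparsity weight exceeds an explicit threshold and the nonzero parameters are at least twice that weight in magnitude, the support is recovered exactly in finite time.

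## I. Introduction

Gradient and least-squares adaptation laws generally identify unknown parameters only under persistent excitation (PE), and a bounded disturbance can make their estimates drift when PE fails [2]. Memory regressor extension (MRE) and concurrent learning reuse past data, so that finite excitation (FE) on a single interval suffices [3], [4].

Stored data become misleading when the parameters change. Directional forgetting restores alertness by discounting data along the directions currently being measured [5], [6]. The subspace forgetting method in [7] has covariance bounds without PE, with an error analysis for noise-free data. Other designs detect parameter switches and rely on FE after each switch [8], or obtain robustness under FE by allowing at most one reset [9]. In all of these methods, identification of the whole parameter vector rests on excitation of every parameter direction.

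Such excitation is hard to obtain for a large dictionary of candidate functions, and impossible for a redundant one. In batch regression, a sparse vector can instead be estimated under a restricted eigenvalue condition [12], [13]. Related online results include tracking under a restricted isometry condition that holds throughout [14], support recovery in stochastic feedback systems [15], and nearly dimension-free regret in discrete-time adaptive control [16]. These results do not address the retention of a sparse estimate under bounded disturbances once excitation has ended.

The closest work is that of Ogri et al. [1], who extend the $\ell_1$-regularized update law in [10] to systems with approximation errors using sparsity-promoting variable-rate directional forgetting (SP-VDF). Their main result, [1, Theorem 4], assumes a constant parameter and FE of all $p$ directions. It also assumes that the regressor is afterwards confined to a fixed subspace on which it is PE. The ultimate bound contains the term $\lambda\sqrt p$, where $\lambda$ is the sparsity weight, and the supremum of a residual that depends on the entire trajectory. Manchola et al. [11] subsequently treated parameter jumps for exactly parameterized Euler–Lagrange systems. They use the same two excitation assumptions and obtain a bound that depends on the jump sizes.

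This paper strengthens [1, Theorem 4] by changing only the memory. Subspace PE is removed, and FE is relaxed to excitation of approximately $s$-sparse directions, with level $\gamma$, on one interval of length $T$ and unknown location. Provided $T$, $s$, and one of $\gamma$ and the disturbance bound $\bar d$ are known, Theorem 2 replaces the residual by $\max\{r_0,17\bar d\sqrt{T/\gamma}\}$, where $r_0>0$ is a design constant. It also replaces $\lambda\sqrt p$ by $\lambda\sqrt s$ and allows earlier parameter jumps of any size within the parameter set. Theorem 3 gives finite-time support recovery under conditions on $\lambda$ and the size of the nonzero parameters. Theorem 4 shows that the bound is optimal in the worst case, up to a constant and for suitable gains. A change of memory is necessary, since Example 1 shows that SP-VDF can fail without subspace PE for arbitrarily small approximation errors.

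The main obstacle is that the estimator cannot simply store the last exciting interval, because restricted eigenvalue conditions are NP-hard to check in general [17]. The memory developed here never tests for excitation. It switches the $\ell_1$ term in such a way that a ball around the unknown parameter is invariant for every regressor, and is reached in finite time whenever the data happen to be exciting.

Several ingredients are borrowed. Dead zones are classical in robust adaptive control [18] and have been combined with $\ell_1$ constraints in adaptive filtering [19]. The cone inequalities come from the analysis of the Lasso [12], the unsquared loss from [20], and the tail sum used as a switch appears as a penalty in [21]. Combining estimators on a geometric grid is a variant of Lepski's method [22]. The Lyapunov function in Theorem 2 is the one used in [1].

## II. Problem Formulation

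Consider the system
$$\dot x=f(x,t)+g(x)u,\qquad t\ge t_0,\tag{1}$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, unknown $f$, and known $g$. Let $Y=[Y_1\ \cdots\ Y_p]:\mathbb R^n\to\mathbb R^{n\times p}$ be a known dictionary and let $\mathbb X\subset\mathbb R^n$ be compact.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\overline B(c,r)$ for a closed ball, and $(a)_+=\max\{a,0\}$. The Euclidean projection onto a closed convex set $C$ is denoted by $\Pi_C$. It does not increase the distance to any point of $C$. A vector is $s$-sparse if it has at most $s$ nonzero entries.

**Assumption 1.** The maps $Y$ and $g$ are locally Lipschitz, and $f$ is continuous in $x$ and measurable in $t$. On $\mathbb X$, the matrix $g(x)$ has full row rank, with right pseudoinverse $g^+(x)$.

**Assumption 2.** For $x\in\mathbb X$ and $t\ge t_0$,
$$f(x,t)=Y(x)\theta(t)+\epsilon(x,t),\qquad \|\epsilon(x,t)\|\le\bar\epsilon,\tag{2}$$
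where $\theta(\cdot)$ is piecewise constant, with $s$-sparse values in $\Theta=\overline B(0,r_\theta)$. The constants $r_\theta>0$ and $s\in\{1,\dots,p\}$ are known.

**Assumption 3.** The reference $x_d$ is continuously differentiable with a bounded derivative, and $\bar x_d=\sup_t\|x_d(t)\|<\infty$.

*Remark 1.* The setting of [1] is the case of constant $\theta$ and time-invariant $f$. The choice $s=p$ is always admissible, so knowledge of the sparsity is optional. External disturbances and small parameter variations can be included in $\epsilon$.

With $e=x-x_d$, an estimate $\hat\theta$, and $K=K^\top\succ0$, the controller of [1] is
$$u=g^+(x)\big(\dot x_d-Y(x)\hat\theta-Ke\big).\tag{3}$$
Writing $\tilde\theta=\theta-\hat\theta$ gives
$$\dot e=-Ke+Y(x)\tilde\theta+\epsilon(x,t).\tag{4}$$
Let $k=\lambda_{\min}(K)$. Choose $r_e>0$ with $\overline B(0,r_e+\bar x_d)\subseteq\mathbb X$, and let $\overline Y$ bound $\|Y\|$ on this ball. For $\varepsilon>0$, let $\Theta_\varepsilon=\overline B(0,r_\theta+\varepsilon)$ and $\overline\Delta=(2r_\theta+\varepsilon)\overline Y+\bar\epsilon$. We use the same initialization and gain condition as [1]:
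$$\hat\theta(t_0)\in\Theta_\varepsilon,\qquad\|e(t_0)\|<r_e,\qquad \overline\Delta/k<r_e.\tag{5}$$
The objective is to bound $z=[e^\top,\tilde\theta^\top]^\top$ and to identify the support of $\theta$.

## III. Memory-Based Regression: A Brief Review

### A. Filtered Regression

Fix $\Delta_t>0$. Following [3], define, for $t\ge t_0+\Delta_t$,
$$Y_f(t)=\int_{t-\Delta_t}^tY(x)\,d\tau,\qquad u_f(t)=x(t)-x(t-\Delta_t)-\int_{t-\Delta_t}^tg(x)u\,d\tau,$$
and set both signals to zero at all earlier times. If $x\in\mathbb X$ and $\theta(\cdot)\equiv\theta$ on $[t-\Delta_t,t]$, then
$$\|u_f(t)-Y_f(t)\theta\|\le\bar d,\qquad \bar d=\Delta_t\bar\epsilon.\tag{6}$$
The regressor is FE with level $\gamma>0$ on an interval $I$ if $\int_IY_f^\top Y_f\,d\tau\succeq\gamma I_p$. Throughout, excitation conditions are imposed only along the solution under consideration.

### B. The SP-VDF Estimator

Given memory signals $\mathcal Y\in\mathbb R^{p\times p}$ and $\mathcal U\in\mathbb R^p$, the update law in [1] is
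$$\dot{\hat\theta}\in\psi-\pi\Gamma\hat\theta-k_\theta\lambda\Gamma\operatorname{SGN}(\hat\theta),\qquad \psi=\Gamma Y(x)^\top e+k_\theta\Gamma(\mathcal U-\mathcal Y\hat\theta).\tag{7}$$
Here $\Gamma\succ0$ is diagonal, $k_\theta>0$, $\lambda\ge0$, and $\operatorname{SGN}$ is the subdifferential of $\|\cdot\|_1$. The term $\psi-\pi\Gamma\hat\theta$ is the smooth projection of [23, Appendix E], written out for a ball. That is, $\pi=0$ on $\Theta$, and otherwise
$$\pi=\min\Big\{1,\frac{\|\hat\theta\|-r_\theta}{\varepsilon}\Big\}\frac{(\hat\theta^\top\psi)_+}{\hat\theta^\top\Gamma\hat\theta}.$$
If $\|\hat\theta\|\ge r_\theta+\varepsilon$, then $\hat\theta^\top(\psi-\pi\Gamma\hat\theta)\le0$. Also, $\hat\theta^\top\Gamma\sigma\ge0$ for every $\sigma\in\operatorname{SGN}(\hat\theta)$. Hence $\Theta_\varepsilon$ is invariant for any memory signals, as observed in [1].

We use the following existence result [24, Section 7]. Suppose the right-hand side of a differential inclusion is measurable in time, upper semicontinuous in the state, and locally bounded, with nonempty compact convex values. Then a solution exists from every initial condition, and it can be continued as long as it stays in a compact subset of the domain.

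The SP-VDF memory starts from zero and obeys
$$\dot{\mathcal Y}=Y_f^\top Y_f-F\mathcal Y,\qquad\dot{\mathcal U}=Y_f^\top u_f-F\mathcal U,\qquad F=\beta\frac{\mathcal YY_f^\top Y_f}{\operatorname{tr}(Y_f\mathcal YY_f^\top)},\tag{8}$$
where $F=0$ if $t\le t_1$ or $Y_f=0$. The rate $\beta\in[0,\beta_{\max}]$ is a Lipschitz function of the extreme eigenvalues of $\mathcal Y$. For $p=1$, it is zero when $\mathcal Y\le\underline y_1$ and equals $\beta_{\max}$ when $\mathcal Y\ge\underline y_2$, where $0<\underline y_1<\underline y_2\le\gamma$.

Let $m_1=\min\{1,\lambda_{\min}(\Gamma^{-1})\}$ and $m_2=\max\{1,\lambda_{\max}(\Gamma^{-1})\}$. For constant $\theta$, under (5), FE on $[t_0,t_1]$, and subspace PE after $t_1$, [1, Theorem 4] states that
$$\limsup_{t\to\infty}\|z\|^2\le\frac{m_2}{m_1}\cdot\frac{\bar\epsilon^2/k+k_\theta(\overline{\mathcal E}+\lambda\sqrt p)^2/\underline y}{\min\{k,k_\theta\underline y\}}.\tag{9}$$
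In (9), $\mathcal Y\succeq\underline yI_p$ after $t_1$, and $\overline{\mathcal E}$ is the supremum of the norm of the residual $\mathcal E=\mathcal U-\mathcal Y\theta$.

## IV. Sparse Memory with Alertness

### A. Loss of Accuracy under Directional Forgetting

The following example adapts the classical drift mechanism [2] to the closed loop of [1].

**Example 1 (Failure without subspace PE).** Let $n=m=p=1$, $t_0=0$, $t_1>\Delta_t$, $g=1$, $\theta=0$, and $f=\epsilon\equiv\bar\epsilon$ for an arbitrary $\bar\epsilon>0$. Let $Y(x)=c\operatorname{sat}(x)$, where $\operatorname{sat}$ clips to $[-1,1]$. For any gains, we construct a reference and a solution of (1), (3), (7), (8) that satisfy Assumptions 1–3, (5), and FE on $[0,t_1]$, and for which $|\tilde\theta(t)|\ge r_\theta$ for all large $t$.

Prescribe $x(t)=1/(1+t)$ and choose $c>0$ so that $\int_0^{t_1}Y_f^2\,d\tau=\gamma$. For $t\ge\Delta_t$, we have $u_f=\bar d$, and $Y_f$ is positive, tends to zero, and is not integrable. After $t_1$, (8) has $F=\beta$. The properties of $\beta$ therefore give $\underline y_1\le\mathcal Y\le\overline y$ for some finite $\overline y$. The ratio $\xi=\mathcal U/\mathcal Y$ satisfies
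$$\dot\xi=Y_f(\bar d-Y_f\xi)/\mathcal Y.\tag{10}$$
Given $M>0$, eventually $MY_f\le\bar d/2$. From then on, $\dot\xi\ge\bar dY_f/(2\overline y)$ whenever $\xi\le M$. Since $Y_f$ is not integrable, $\xi\to\infty$, and so $\mathcal E=\mathcal U\to\infty$.

Now solve (4) and (7) along the prescribed $x$, with $e(0)=\hat\theta(0)=0$. Since $\hat\theta\in\Theta_\varepsilon$, the error $e$ is continuously differentiable, and $e$ and $\dot e$ are bounded. The reference $x_d=x-e$ thus satisfies Assumption 3, and substitution shows that $x$ solves (1) and (3) for this reference. As $Y$ is bounded on $\mathbb R$, (5) holds for large $r_e$ and $\mathbb X$.

Finally, $\psi\to+\infty$, and $\pi=0$ whenever $\psi>0$ and $\hat\theta<r_\theta$. For large $t$, therefore, $\dot{\hat\theta}\ge1$ whenever $\hat\theta<r_\theta$. It follows that $\hat\theta\ge r_\theta$ eventually.

*Remark 2.* Even under PE, (9) is not bounded in terms of $\bar\epsilon$, $\gamma$, and $t_1$. Repeat the construction with $x(t)=\delta+(1-\delta)/(1+t)$ for $\delta\in(0,1)$. The regressor is then PE, $c$ stays bounded as $\delta\to0$, and (10) gives $\xi\to\bar\epsilon/(c\delta)$. Hence $\overline{\mathcal E}/\underline y\ge\bar\epsilon/(c\delta)$, which is arbitrarily large.

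### B. Sparse Finite Excitation

**Definition 1.** The regressor is *$s$-sparsely finitely exciting* ($s$-FE) with level $\gamma>0$ on an interval $I$ if
$$\int_I\|Y_fh\|^2d\tau\ge\gamma\|h\|^2\qquad\text{for all }h\in\mathcal C_s=\{h\in\mathbb R^p:\|h\|_1\le3\sqrt s\,\|h\|\}.$$

This is a lower bound on the $\ell_1$-constrained minimal singular value introduced in [13]. FE implies $s$-FE with the same level, and Section VI-A shows that the converse is false.

**Assumption 4.** For a known $T>0$, there exist $t_a\ge t_0$ and $t_b\in(t_a+3T,\infty]$ such that $Y_f$ is $s$-FE with level $\gamma$ on $[t_a,t_a+T]$, and $\theta(\cdot)$ equals a constant $\theta$ on $[\max\{t_0,t_a-T-\Delta_t\},t_b)$.

Neither $t_a$ nor $t_b$ is known, and no excitation is assumed outside $[t_a,t_a+T]$. The hypotheses of [1] imply Assumption 4 with $t_a=t_0$, $T=t_1-t_0$, and $t_b=\infty$.

### C. Gated Anchors

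Let $\tau_j=t_0+jT$. During the block $[\tau_j,\tau_{j+1})$, $j\ge0$, the memory uses the convex loss
$$\ell_j(\omega)=\Big(\int_{\tau_{j-2}}^{\tau_j}\|u_f-Y_f\omega\|^2d\tau\Big)^{1/2}.$$
Older data are discarded. Long-term information is carried by auxiliary estimates $\omega_0,\dots,\omega_N\in\mathbb R^p$, called *anchors*. Choose $r_0\in(0,r_\theta]$, and set $r_i=2^ir_0$ and $N=\lceil\log_2(r_\theta/r_0)\rceil$. Select weights $\gamma_i$ by one of the following rules.

- **(T1)** If $\gamma$ is known, let $\gamma_i=\gamma$. The bound $\bar d$ is not used.
- **(T2)** If $\bar d>0$ is known, let $\gamma_i=18T\bar d^2/r_i^2$. The level $\gamma$ is not used.

Define the dead-zone loss and the tail sum by
$$\phi_{ij}(\omega)=\Big(\frac{3\ell_j(\omega)}{\sqrt{\gamma_i}}-r_i\Big)_+,\qquad \operatorname{tail}(\omega)=\min_{|R|=s}\sum_{l\notin R}|\omega^{(l)}|,$$
where $\omega^{(l)}$ denotes the $l$-th entry. Let $\mathrm H(a)$ equal $\{0\}$ for $a<0$, $[0,1]$ for $a=0$, and $\{1\}$ for $a>0$. On block $j$, the anchors evolve according to
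$$\dot\omega_i\in-\mu\Big(\partial\phi_{ij}(\omega_i)+\frac1{\sqrt s}\,\mathrm H\big(\operatorname{tail}(\omega_i)-\sqrt s\,r_i\big)\operatorname{SGN}(\omega_i)\Big),\qquad\mu\ge\frac{2r_\theta}T.\tag{11}$$
They are initialized in $\Theta$ and reset at the end of each block by $\omega_i(\tau_{j+1})=\Pi_\Theta(\omega_i(\tau_{j+1}^-))$. The dead zone prevents the drift of Example 1. The gate $\mathrm H$ prevents the $\ell_1$ term from erasing an accurate anchor when the data are uninformative.

The function $\phi_{ij}$ is convex and globally Lipschitz, and $\operatorname{tail}$ is continuous. The product in (11) has a closed graph, and its values are $\{0\}$, $\operatorname{SGN}(\omega_i)$, or the convex hull of their union. The right-hand side is therefore bounded and upper semicontinuous with compact convex values, and solutions exist on the whole block. All statements below hold for every solution.

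The anchors are combined by successive projections:
$$v_0=\omega_0,\qquad v_i=\Pi_{\overline B(\omega_i,r_i)}(v_{i-1})\quad(1\le i\le N),\qquad\bar\theta=\Pi_\Theta(v_N).\tag{12}$$

### D. Bounds on the Memory Residual

We bound $\bar\theta-\theta$ with the help of two lemmas.

**Lemma 1.** Let $\theta$ be $s$-sparse, $\omega\in\mathbb R^p$, $h=\omega-\theta$, and $\sigma\in\operatorname{SGN}(\omega)$. Then
$$\sigma^\top h\ge\operatorname{tail}(\omega)-\sqrt s\,\|h\|,\tag{13}$$
$$\sigma^\top h\ge\|h\|_1-2\sqrt s\,\|h\|,\tag{14}$$
$$\operatorname{tail}(\omega)\ge\|h\|_1-\sqrt{2s}\,\|h\|.\tag{15}$$

*Proof.* Let $S$ be a set of $s$ indices that contains the support of $\theta$, and let $h_S$ denote the restriction of $h$ to $S$. Outside $S$, the vectors $h$ and $\omega$ agree. Hence
$$\sigma^\top h\ge\|h_{S^c}\|_1-\|h_S\|_1,\qquad\|h_S\|_1\le\sqrt s\,\|h\|.$$
Using $\|h_{S^c}\|_1=\|\omega_{S^c}\|_1\ge\operatorname{tail}(\omega)$ gives (13). Using $\|h_{S^c}\|_1=\|h\|_1-\|h_S\|_1$ gives (14). If $R$ attains the minimum in $\operatorname{tail}(\omega)$, then $\operatorname{tail}(\omega)\ge\|h_{(R\cup S)^c}\|_1=\|h\|_1-\|h_{R\cup S}\|_1$. Since $|R\cup S|\le2s$, (15) follows. ∎

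**Lemma 2.** Let $\theta\in\Theta$ be $s$-sparse, and let $i$ and $j$ satisfy $3\ell_j(\theta)\le\sqrt{\gamma_i}\,r_i$.

(a) If $\omega_i(t')\in\overline B(\theta,r_i)$ for some $t'\in[\tau_j,\tau_{j+1})$, then $\omega_i(t)\in\overline B(\theta,r_i)$ for all $t\in[t',\tau_{j+1}]$.

(b) If $Y_f$ is $s$-FE with level at least $\gamma_i$ on a subinterval of $[\tau_{j-2},\tau_j]$, then $\omega_i(\tau_{j+1})\in\overline B(\theta,r_i)$, regardless of $\omega_i(\tau_j)\in\Theta$.

*Proof.* Write $\omega,r,\phi$ for $\omega_i,r_i,\phi_{ij}$, and let $h=\omega-\theta$. For almost every $t$ in the block at which $\|h\|>r$,
$$\|h\|\frac d{dt}\|h\|=-\mu\Big(w^\top h+\frac\chi{\sqrt s}\sigma^\top h\Big)\tag{16}$$
for some $w\in\partial\phi(\omega)$, $\chi\in\mathrm H(\operatorname{tail}(\omega)-\sqrt s\,r)$, and $\sigma\in\operatorname{SGN}(\omega)$. The hypothesis gives $\phi(\theta)=0$, so convexity yields
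$$w^\top h\ge\phi(\omega)\ge0.\tag{17}$$
If $\chi>0$, then $\operatorname{tail}(\omega)\ge\sqrt s\,r$, and (13) gives $\sigma^\top h\ge\sqrt s(r-\|h\|)$. Since $\chi\in[0,1]$ and $\|h\|>r$, in all cases
$$\frac\chi{\sqrt s}\sigma^\top h\ge-(\|h\|-r).\tag{18}$$

(a) By (16)–(18), $\frac d{dt}(\|h\|-r)\le\frac\mu r(\|h\|-r)$ almost everywhere on the set where $\|h\|>r$. Suppose $\|h(t)\|>r$ for some later $t$ in the block. Grönwall's inequality, applied from the last time before $t$ at which $\|h\|=r$, gives $\|h(t)\|\le r$, a contradiction. The reset at $\tau_{j+1}$ does not increase $\|h\|$, because $\theta\in\Theta$.

(b) We show that the expression in parentheses in (16) is at least $\|h\|$.

Suppose first that $h\in\mathcal C_s$. The triangle inequality in $L^2$ and the excitation condition give
$$\ell_j(\omega)\ge\Big(\int_{\tau_{j-2}}^{\tau_j}\|Y_fh\|^2d\tau\Big)^{1/2}-\ell_j(\theta)\ge\sqrt{\gamma_i}\Big(\|h\|-\frac r3\Big).$$
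Thus $\phi(\omega)\ge3\|h\|-2r$. By (17) and (18), the expression is at least $2\|h\|-r\ge\|h\|$.

Suppose next that $h\notin\mathcal C_s$. By (15), $\operatorname{tail}(\omega)>(3-\sqrt2)\sqrt s\,\|h\|>\sqrt s\,r$, so $\chi=1$. By (14), $\sigma^\top h\ge\sqrt s\,\|h\|$. Together with (17), this gives the same lower bound.

Consequently, $\frac d{dt}\|h\|\le-\mu$ almost everywhere on the set where $\|h\|>r$. Since $\|h(\tau_j)\|\le2r_\theta\le\mu T$, the inequality $\|h\|>r$ cannot hold throughout the block. Part (a) completes the proof. ∎

Define
$$\nu=\bar d\sqrt{T/\gamma},\qquad\rho=\max\{r_0,\,17\nu\},\qquad t^*=t_a+3T.\tag{19}$$
The next theorem concerns only the regression data, and applies to any locally bounded measurable signals $Y_f,u_f$ that vanish before $t_0$.

**Theorem 1.** Let $\theta\in\Theta$ be $s$-sparse, $t_a\ge t_0$, and $t_b>t^*$. Suppose $\|u_f-Y_f\theta\|\le\bar d$ on $[t_a-T,t_b)$, and $Y_f$ is $s$-FE with level $\gamma$ on $[t_a,t_a+T]$. Then, under (T1) or (T2),
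$$\|\bar\theta(t)-\theta\|\le\rho\qquad\text{for all }t\in[t^*,t_b).$$

*Proof.* Let $J$ be the smallest integer with $\tau_J\ge t_a+T$. Then $\tau_J<t_a+2T$, so
$$[t_a,t_a+T]\subseteq[\tau_{J-2},\tau_J],\qquad\tau_{J-2}\ge t_a-T,\qquad\tau_{J+1}<t^*.$$
In particular, $\ell_j(\theta)\le\sqrt{2T}\,\bar d$ for every $j\ge J$ with $\tau_j<t_b$.

Call an index $i$ *valid* if $r_i\ge3\sqrt2\,\nu$. For a valid index, both tuning rules give
$$\gamma_i\le\gamma,\qquad3\sqrt{2T}\,\bar d\le\sqrt{\gamma_i}\,r_i.$$
Indeed, under each rule one of these relations is an equality, and the other is equivalent to validity. Apply Lemma 2(b) on block $J$ and Lemma 2(a) on the later blocks. This shows that $\theta\in\overline B(\omega_i(t),r_i)$ for all valid $i$ and all $t\in[t^*,t_b)$.

Let $i^*$ be the smallest valid index. All larger indices are valid, so every projection in (12) after step $i^*$ is onto a convex set that contains $\theta$. Hence $\|\bar\theta-\theta\|\le\|v_{i^*}-\theta\|$. If $i^*=0$, the right-hand side is at most $r_0$. If $i^*\ge1$, then $v_{i^*}$ and $\theta$ both lie in $\overline B(\omega_{i^*},r_{i^*})$, and
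$$\|v_{i^*}-\theta\|\le2r_{i^*}=4r_{i^*-1}<12\sqrt2\,\nu\le17\nu.$$
If no index is valid, then $\|\bar\theta-\theta\|\le2r_\theta\le2r_N<6\sqrt2\,\nu$. ∎

### E. Sparse Update Law

The update law is (7), with (8) replaced by
$$\mathcal Y=I_p,\qquad\mathcal U=\bar\theta.\tag{20}$$
The residual is then $\mathcal E=\bar\theta-\theta$, which is the quantity bounded in Theorem 1.

## V. Stability Analysis

The closed loop consists of (1), (3), (7), (11), (12), and (20). We first establish forward completeness, which requires no excitation.

**Lemma 3.** Under Assumptions 1–3 and (5), closed-loop solutions exist, and every maximal solution is defined on $[t_0,\infty)$. Moreover, $\hat\theta(t)\in\Theta_\varepsilon$ and
$$\|e(t)\|\le\max\{\|e(t_0)\|,\overline\Delta/k\}<r_e\qquad\text{for all }t\ge t_0.\tag{21}$$

*Proof.* We argue by induction over the blocks. Suppose the solution is defined up to $\tau_j$ and satisfies the stated bounds. Then $\ell_j$ is determined, so the anchors exist on block $j$ and $\bar\theta$ is a bounded continuous function there.

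With this input, (4) and (7) satisfy the hypotheses of the existence result in Section III-B on the domain $\|e\|<r_e$. On this domain, $x\in\mathbb X$. Since $\Theta_\varepsilon$ is invariant, $\|Y(x)\tilde\theta+\epsilon\|\le\overline\Delta$. Therefore $\frac d{dt}\|e\|\le-k\|e\|+\overline\Delta$ almost everywhere on the set where $e\ne0$, which gives (21). The pair $(e,\hat\theta)$ stays in a compact subset of the domain, and so extends to $\tau_{j+1}$. ∎

We now state the main result.

**Theorem 2.** Suppose Assumptions 1–4 and (5) hold, and the anchors are tuned by (T1) or (T2). Let $\rho$ and $t^*$ be given by (19) with $\bar d=\Delta_t\bar\epsilon$, and define
$$\kappa=\frac12\min\{k,k_\theta\},\qquad\iota=\frac{\bar\epsilon^2}{2k}+\frac{k_\theta}2\big(\rho+\lambda\sqrt s\big)^2.$$
Then, for all $t\in[t^*,t_b)$,
$$\|z(t)\|^2\le\frac{m_2}{m_1}\Big(\big(r_e^2+(2r_\theta+\varepsilon)^2\big)\exp\Big(-\frac{2\kappa}{m_2}(t-t^*)\Big)+\frac\iota\kappa\Big).\tag{22}$$
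In particular, if $t_b=\infty$, $\Gamma=I_p$, and $k_\theta=k$, then
$$\limsup_{t\to\infty}\|z(t)\|^2\le\frac{\bar\epsilon^2}{k^2}+\Big(\max\Big\{r_0,\,17\Delta_t\bar\epsilon\sqrt{T/\gamma}\Big\}+\lambda\sqrt s\Big)^2.\tag{23}$$

*Proof.* By Lemma 3, $x(t)\in\mathbb X$ for all $t$. Assumption 4 then implies (6) on $[t_a-T,t_b)$, the inequality being trivial before $t_0+\Delta_t$. Theorem 1 gives $\|\mathcal E\|\le\rho$ on $[t^*,t_b)$.

On this interval, let $V=\frac12\|e\|^2+\frac12\tilde\theta^\top\Gamma^{-1}\tilde\theta$, so that $\frac{m_1}2\|z\|^2\le V\le\frac{m_2}2\|z\|^2$. Since $\mathcal U-\mathcal Y\hat\theta=\tilde\theta+\mathcal E$, equations (4) and (7) give, almost everywhere and for some $\sigma\in\operatorname{SGN}(\hat\theta)$,
$$\dot V=-e^\top Ke+e^\top\epsilon-k_\theta\|\tilde\theta\|^2-k_\theta\tilde\theta^\top\mathcal E+\pi\tilde\theta^\top\hat\theta+k_\theta\lambda\tilde\theta^\top\sigma.$$
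If $\pi>0$, then $\|\hat\theta\|>r_\theta\ge\|\theta\|$, so $\tilde\theta^\top\hat\theta\le0$. Applying (13) with $\omega=\hat\theta$ gives $\tilde\theta^\top\sigma\le\sqrt s\,\|\tilde\theta\|$. Hence, by Young's inequality,
$$\dot V\le-k\|e\|^2+\bar\epsilon\|e\|-k_\theta\|\tilde\theta\|^2+k_\theta(\rho+\lambda\sqrt s)\|\tilde\theta\|\le-\kappa\|z\|^2+\iota\le-\frac{2\kappa}{m_2}V+\iota.$$
Integrating from $t^*$, and using $\|z(t^*)\|^2\le r_e^2+(2r_\theta+\varepsilon)^2$ from Lemma 3, yields (22). Substituting the stated gains yields (23). ∎

*Remark 3.* The ultimate bound in (22) is the right-hand side of (9) with $\underline y$, $\overline{\mathcal E}$, and $\sqrt p$ replaced by $1$, $\rho$, and $\sqrt s$. It does not involve the number or size of earlier parameter changes. Theorem 2 therefore applies afresh after each change that is followed by an interval as in Assumption 4. Under (T2), it applies to every such interval with its own level $\gamma$.

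Because $\mathcal Y$ is diagonal, the sliding mode in (7) also produces exact zeros. In the next theorem, subscripts $l$ denote entries, and $\overline Y_c$ bounds $\max_l\|Y_l(x)\|$ on $\overline B(0,r_e+\bar x_d)$.

**Theorem 3.** Under the hypotheses of Theorem 2, suppose $\|e\|\le\bar e$ on $[t',t_b)$ for some $t'\ge t^*$. The choice $t'=t^*$, $\bar e=r_e$ is always admissible. Suppose also that
$$\eta=\lambda-\rho-\frac{\overline Y_c\,\bar e}{k_\theta}>0,\qquad\text{and let}\qquad T_s=\frac1{k_\theta\lambda_{\min}(\Gamma)}\ln\Big(1+\frac{r_\theta+\varepsilon}\eta\Big).$$
Then, for $t'+T_s<t<t_b$, we have $\hat\theta_l(t)=0$ whenever $\theta_l=0$, and $\hat\theta_l(t)\theta_l>0$ whenever $|\theta_l|\ge2\lambda$. In particular, $\hat\theta(t)$ has exactly the support and signs of $\theta$ if all nonzero entries of $\theta$ have magnitude at least $2\lambda$.

*Proof.* Let $c_l=k_\theta\Gamma_{ll}$ and $w_l=\mathcal E_l+Y_l(x)^\top e/k_\theta$. On $[t',t_b)$, Theorem 1 gives $|w_l|\le\lambda-\eta$, and (7) reads
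$$\dot{\hat\theta}_l=c_l\big(\theta_l+w_l-\lambda\sigma_l-(1+\pi/k_\theta)\hat\theta_l\big),\qquad\sigma\in\operatorname{SGN}(\hat\theta).$$
If $\theta_l=0$, then almost everywhere on the set where $\hat\theta_l\ne0$,
$$\frac d{dt}|\hat\theta_l|\le-c_l\big(|\hat\theta_l|+\eta\big).\tag{24}$$
Since $|\hat\theta_l(t')|\le r_\theta+\varepsilon$, the entry reaches zero by time $t'+T_s$, and (24) prevents it from leaving zero.

If $\theta_l\ge2\lambda$, then
$$\dot{\hat\theta}_l\ge c_l\eta-c_l(1+\pi/k_\theta)\hat\theta_l.\tag{25}$$
This implies (24) while $\hat\theta_l<0$, so $\hat\theta_l$ is nonnegative at some time in $[t',t'+T_s]$. As $\pi$ is bounded, an integrating factor in (25) shows that $\hat\theta_l>0$ at all later times before $t_b$. The case $\theta_l\le-2\lambda$ is symmetric. ∎

Condition (5) does not involve $k_\theta$ or $\lambda$. Thus, if every nonzero entry exceeds $2\rho$ in magnitude, the inequalities in Theorem 3 can be met by a suitable $\lambda$ and a large $k_\theta$.

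## VI. Analytical Study

This section examines the strength of the excitation assumption and the sharpness of the bound.

### A. Redundant Dictionaries

**Example 2 (Sparse FE with a singular Gramian).** Let $Y(x)=\Phi(x)A$, where $\Phi(x)\in\mathbb R^{n\times q}$, $A\in\mathbb R^{q\times p}$, and $q<p$. Every Gramian of $Y_f$ has rank at most $q$, so FE fails on every trajectory.

Suppose the columns of $A$ are unit vectors whose pairwise inner products have magnitude at most $1/(18s)$. For $h\in\mathcal C_s$,
$$\|Ah\|^2\ge\|h\|^2-\frac{\|h\|_1^2}{18s}\ge\frac12\|h\|^2.$$
Hence $Y_f$ is $s$-FE with level $\gamma$ whenever the filtered version of $\Phi$ is FE with level $2\gamma$. For independent random entries $\pm q^{-1/2}$, Hoeffding's inequality and a union bound show that the inner product condition fails with probability at most $p^2\exp(-q/(648s^2))$. Such matrices therefore exist whenever $q>1296s^2\ln p$, and Theorem 2 applies with a Gramian whose rank is logarithmic in $p$ for fixed $s$.

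The excitation condition can also be enforced through the reference. Let $G$ be the Gramian of $Y_f$ on $[t_a,t_a+T]$, and let $G_d$ be the Gramian obtained with $x_d$ in place of $x$. Suppose $h^\top G_dh\ge2\gamma\|h\|^2$ on $\mathcal C_s$. If all entries of $G-G_d$ have magnitude at most $\gamma/(9s)$, then
$$|h^\top(G-G_d)h|\le\frac{\gamma\|h\|_1^2}{9s}\le\gamma\|h\|^2\qquad\text{on }\mathcal C_s,$$
so $Y_f$ is $s$-FE with level $\gamma$. By (21) and the Lipschitz continuity of $Y$, the entrywise bound holds for small $\|e(t_0)\|$ and large $k$, whatever the estimator gains.

### B. A Lower Bound for Every Estimator

**Theorem 4.** Fix $1\le s\le p$ and positive constants $k,\bar\epsilon,\gamma,T,\Delta_t,r_\theta$ with $\nu=\Delta_t\bar\epsilon\sqrt{T/\gamma}\le r_\theta$. There is a plant with $n=m=p+1$ that has two decompositions (2), each with a constant parameter and each satisfying Assumptions 1–4 with $t_b=\infty$, such that the following holds. Let $\hat\theta$ be generated by any deterministic causal estimator that uses the measured signals, $Y$, and the above constants, and let it be used in (3) with $K=kI_n$. If the solution is forward complete, then for at least one decomposition
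$$\limsup_{t\to\infty}\|z(t)\|^2\ge\frac12\Big(\frac{\bar\epsilon^2}{k^2}+\nu^2\Big).\tag{26}$$

*Proof.* We use a two-point argument. Let $\mathbf e_l$ denote the standard basis vectors, and take
$$g=I_n,\qquad x_d=0,\qquad Y\equiv\frac{\bar\epsilon}\nu\begin{bmatrix}I_p\\0\end{bmatrix},\qquad f\equiv\frac{\bar\epsilon}{\sqrt2}\mathbf e_{p+1},\qquad\theta^\pm=\pm\frac\nu{\sqrt2}\mathbf e_1.$$
Both parameters are $1$-sparse and belong to $\Theta$, and $\|f-Y\theta^\pm\|=\bar\epsilon$ on all of $\mathbb R^n$. On every interval of length $T$ after $t_0+\Delta_t$, the Gramian equals $T\Delta_t^2\bar\epsilon^2\nu^{-2}I_p=\gamma I_p$. Thus both decompositions satisfy Assumptions 1–4.

The plant is the same in both cases, so the signals $x$ and $\hat\theta$ are the same. At every time,
$$\|\theta^+-\hat\theta\|^2+\|\theta^--\hat\theta\|^2=\nu^2+2\|\hat\theta\|^2\ge\nu^2.$$
Hence $\limsup\|\tilde\theta\|^2\ge\nu^2/2$ for one of the two signs. The last entry of $e$ obeys $\dot e_{p+1}=-ke_{p+1}+\bar\epsilon/\sqrt2$, so $e_{p+1}^2\to\bar\epsilon^2/(2k^2)$. Adding the two contributions gives (26). ∎

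### C. Discussion

The plant in Theorem 4 satisfies (5) for large $r_e$ and $\mathbb X$. If $r_0\le\nu$ and $\lambda\sqrt s\le\nu$, the right-hand side of (23) is at most $18^2(\bar\epsilon^2/k^2+\nu^2)$. The ultimate bound on $\|z\|$ is then within a factor $18\sqrt2<26$ of (26). Since the regressor in Theorem 4 is PE, one sparsely exciting interval gives the same worst-case accuracy, up to a constant, as persistent excitation of all directions at the same level.

This comparison is over the class of all plants. On a particular trajectory that satisfies the hypotheses of [1], the bound (9) can be smaller than (22), although Remark 2 shows that it can also be arbitrarily larger. Support recovery in Theorem 3 requires $\lambda>\rho$, and so generally uses a different tuning from the one that minimizes (23).

The loss $\ell_j$ is determined by block integrals of $Y_f^\top Y_f$, $Y_f^\top u_f$, and $\|u_f\|^2$. Apart from the filters already used in [1], the memory thus stores $O(p^2+pN)$ numbers. Evaluating an element of the right-hand side of (11) takes $O(p^2)$ operations per anchor.

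## VII. Conclusion

A memory built from gated sliding-mode estimators is developed for the sparse adaptive controller of [1]. Under the same gain condition, one interval of sparse excitation yields an explicit ultimate bound, provided the interval length, a sparsity bound, and either the excitation level or the error bound are known. For suitable gains, the bound is optimal in the worst case up to an absolute constant. Under further conditions on the sparsity weight and the nonzero parameters, the support is identified in finite time.

The analysis retains the full actuation assumption of [1]. Recovery of the bound after a parameter change requires a new exciting interval that starts at least $T+\Delta_t$ after the change. The results are for continuous time, and neither the effect of discretizing the sliding modes nor numerical performance has been studied here.
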